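# One Attribute-Only Factor Induces Spurious Homophily and a Diverging Dimension in Bayesian Joint Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint latent space models (JLSMs) explain a network on $n$ nodes and $q$ node attributes by common latent positions. The cumulative ordered spike-and-slab (COSS) prior of Lv, Tang and Zhang learns the dimension of these positions from the data. We ask what its posterior does when the attributes carry one factor that plays no part in the network. A single additional dimension approximates such data arbitrarily well. Nevertheless, we prove that the posterior retains a bounded dimension and the rate $\sqrt{\log n/n}$ if and only if $q=O(n^{1/2}\log^{3/2}n)$. Above this threshold it inserts spurious homophily of order $(q/n^2)^{1/3}$ into the network, with a shape and leading constant that we determine. For $q\asymp n$, using the attributes slows estimation of the network from nearly $n^{-1/2}$ to exactly $n^{-1/3}$. The selected dimension also diverges, because the posterior offsets the spurious homophily with factors that occur in neither data source. For a $d$-dimensional network with equal nonnegative degree parameters, the selected dimension has exact order $(\log n/\log\log n)^d$ when $q\asymp n$. A conjugate hyperprior on the loading variance removes both effects.

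## 1 Introduction

Latent space models describe a network through unobserved node positions (Hoff et al., 2002). When node attributes are available, a JLSM lets the same positions generate both kinds of data, so that each can help to estimate the other (Zhang et al., 2022). Lv et al. (2025) combine this model with the COSS prior, a version of the cumulative shrinkage process of Legramanti et al. (2020). Building on Loyal and Chen (2025), they bound the posterior dimension by a multiple of the true one and obtain a nearly optimal contraction rate.

Attributes often measure traits that have no bearing on ties. In the Facebook networks analyzed by Lv et al., the joint model selects more dimensions than the network-only model. They interpret the additional dimensions as absorbing attribute information at no loss of performance. This is plausible, although every coordinate of a JLSM enters the network. Multiplying a coordinate by $\sqrt t$ and dividing its loadings by $\sqrt t$ leaves the attributes unchanged, while its effect on the network vanishes as $t\to0$. Does the posterior make use of this possibility?

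Earlier work does not answer the question. Li et al. (2024) and James et al. (2024) introduce separate shared and individual factors and study frequentist estimators. Crenshaw et al. (2026) select the attributes related to the network, and note that weighting the attributes heavily can harm the network fit. Taing and Levin (2026) study spectral embeddings whose dimension is misspecified by the user. To our knowledge, there is no description of the posterior of a fully shared model in the presence of an unshared factor.

Three known phenomena are related to our answer. Loading priors can remain influential in high-dimensional factor models (Ma and Liu, 2020). Shrinkage bias combined with a non-scalar information matrix can make trace-norm estimators select the wrong rank (Bach, 2008). The posterior number of components of a misspecified finite mixture diverges (Cai et al., 2021). In our setting the truth lies in the closure of a model of fixed dimension, and it is the prior that produces the divergence.

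We make three contributions. (1) We find the exact threshold in $q$ at which the guarantees for the COSS posterior fail, and the first-order posterior bias above it. (2) We prove that the selected dimension then diverges polylogarithmically, despite a prior cost of order $n\log n$ for each dimension. (3) We show that a hyperprior on one variance restores the guarantees.

Section 2 specifies the model, and Section 3 introduces the kernel that describes the bias. Section 4 states the main results and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 The Joint Latent Space Model with an Attribute-Only Factor

**Network Model.** The edges $A_{ii'}$, $i<i'$, are independent Bernoulli variables with log-odds
$$\Theta^A_{ii'}=\alpha_i+\alpha_{i'}+z_i^\top z_{i'},$$
where the $z_i$ are the rows of $Z\in\mathbb R^{n\times k}$.

**Node Attribute Model.** The attributes $Y_{ij}$ are independent of each other and of the edges, with natural parameters
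$$\Theta^Y_{ij}=\gamma_j+\beta_j^\top z_i,$$
where the $\beta_j$ are the rows of $B\in\mathbb R^{q\times k}$. Each attribute is either Bernoulli or Gaussian with known unit variance.

**Prior.** The entries of $\alpha$, $\gamma$ and $B$ are independent centered normals with fixed variances $\sigma_\alpha^2$, $\sigma_\gamma^2$ and $\sigma_B^2$. Independently, $Z$ has the COSS prior
$$z_{ih}\mid\theta_h\sim\mathcal N(0,\theta_h),\qquad \theta_h\mid\pi_h\sim(1-\pi_h)\,\mathrm{IG}(a_\theta,b_\theta)+\pi_h\delta_0,\qquad 1-\pi_h=\prod_{l\le h}(1-v_l).$$
Here $v_1\sim\mathrm{Beta}(\kappa,1)$, $v_l\sim\mathrm{Beta}(a,1)$ for $1<l<k$, and $v_k=1$. The active dimension $K^*$ is the number of nonzero $\theta_h$. As in the theory of Lv et al., the spike is at zero, $k=\lceil n^\nu\rceil$ with $\nu\in(0,1]$, and $\log\kappa\asymp n\log n$. The other hyperparameters are fixed and positive. We denote the prior by $\Pi$.

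**Data-Generating Process.** Node $i$ has network characteristics $x_i=(\alpha_{0i},z_{0i})\in\mathbb R\times\mathbb R^d$, with $d\ge1$ fixed, and a further trait $u_i$ that affects only its attributes:
$$\Theta^A_{0,ii'}=\vartheta(x_i,x_{i'}):=\alpha_{0i}+\alpha_{0i'}+z_{0i}^\top z_{0i'},\qquad \Theta^Y_{0,ij}=\gamma_{0j}+\beta_{0j}^\top z_{0i}+\eta_ju_i. \tag{1}$$

**Assumption 1 (Nodes).** The pairs $(x_i,u_i)$ are i.i.d. with a fixed law. The trait $u_i$ is bounded, independent of $x_i$, and has mean zero and variance one. The law $\mu$ of $x_i$ has a density bounded away from zero with respect to the uniform law on $\mathcal X=\mathcal A\times\mathcal Z$. Here $\mathcal Z\subset\mathbb R^d$ is a compact box with nonempty interior, and one of the following holds:

- **(H)** Heterogeneous degree parameters: $\mathcal A$ is a compact interval of positive length.
- **(E)** Equal degree parameters: $\mathcal A=\{\bar\alpha\}$ with $\bar\alpha\ge0$.

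**Assumption 2 (Attributes).** We have $1\le q\lesssim n$. The deterministic parameters $\gamma_{0j},\beta_{0j},\eta_j$ are uniformly bounded, and $\|\eta\|^2\asymp q$.

We measure error in the metric of Lv et al.,
$$H_n^2(\Theta,\Theta')=\frac{2}{n(n+2q-1)}\sum_e\int\Big(\sqrt{p_{\Theta_e}}-\sqrt{p_{\Theta'_e}}\Big)^2,$$
where $e$ runs over all node pairs and attribute entries. We say that the posterior *concentrates on* $E_n$ if $\mathbb E_0\Pi(E_n^c\mid A,Y)\to0$. The expectation $\mathbb E_0$ includes the node variables.

## 3 The Spurious Homophily Kernel

The following calculation motivates our definitions. Suppose the trait is represented by a column $\sqrt t\,u$ with loadings $\eta/\sqrt t$. This costs $\|\eta\|^2/(2\sigma_B^2t)$ in log prior density and adds $tu_iu_{i'}$ to the log-odds. The model may also add columns $\sqrt t\,u_ig_h(x_i)$ with zero loadings. The error in the log-odds is then $tu_iu_{i'}\{1+S'(x_i,x_{i'})\}$, where $S'=\sum_hg_h\otimes g_h$ is a positive semidefinite (PSD) kernel.

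The variance of an edge is $W=1/V$, where $V=2+2\cosh\vartheta$. Write $\|F\|_W^2=\iint WF^2\,d\mu\,d\mu$. The total cost is then approximately
$$\frac{n^2t^2}{4}\|1+S'\|_W^2+\frac{\|\eta\|^2}{2\sigma_B^2t}.$$

Accordingly, let $S$ be the unique minimizer of $\|1+S'\|_W$ over the closed convex cone of symmetric PSD kernels in $L^2(\mu\otimes\mu)$. Define
$$T=1+S,\qquad \omega=\|T\|_W^2,\qquad \tau=\Big(\frac{\|\eta\|^2}{\omega\sigma_B^2n^2}\Big)^{1/3}\asymp\Big(\frac q{n^2}\Big)^{1/3}. \tag{2}$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$ on $L^2(\mu)$.

If $W$ were constant, we would have $S=0$. With logistic weights, additional columns move the error toward pairs of nodes whose edges are less informative. No finite number of columns does this optimally.

**Proposition 1 (Spectrum of the Kernel).** Under Assumption 1, there are constants $c,C>0$ such that the following hold for $h\ge2$.

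(a) $S$ is continuous, the pointwise product $\Gamma=WT$ is PSD, and the operator $\Gamma$ vanishes on the range of $S$. Moreover, $\lambda_h\le C\exp(-ch^{1/(d+1)})$.

(b) Under (H), $\lambda_h\ge\exp(-Ch^{1+1/d}\log h)$.

(c) Under (E), $T(x,x')=\psi(x)V(x,x')\psi(x')$ for a continuous nonvanishing function $\psi$, and
$$\exp(-Ch^{1/d}\log h)\le\lambda_h\le C\exp(-ch^{1/d}\log h).$$

## 4 Theoretical Results

Assumptions 1 and 2 hold throughout. Put
$$\epsilon_n=\sqrt{\frac{\log n}{n}},\qquad r_n=\frac{\tau^2}{\epsilon_n^2}\asymp\Big(\frac{q}{n^{1/2}\log^{3/2}n}\Big)^{2/3}.$$
For a fixed true dimension, $\epsilon_n$ is the contraction rate of Lv et al.

### 4.1 Exact Posterior Bias and Contraction Rate

Define $\Theta^\dagger$ by
$$\Theta^{\dagger A}_{ii'}=\Theta^A_{0,ii'}+\tau u_iu_{i'}T(x_i,x_{i'}),\qquad \Theta^{\dagger Y}=\Theta_0^Y.$$

**Theorem 1 (Spurious Homophily).** Suppose $r_n\to\infty$. For some constant $C$, the posterior concentrates on
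$$H_n(\Theta,\Theta^\dagger)\le C\epsilon_n(\log r_n)^{(d+1)/2}.$$
This radius is $o(\tau)$. For every $\delta>0$, the posterior also concentrates on
$$\left|\frac{H_n(\Theta,\Theta_0)}{\tau}-\frac12\sqrt{\frac{\omega n}{n+2q}}\right|\le\delta.$$

The whole first-order bias falls on the network, which was generated exactly from a $d$-dimensional latent space model. The bias matrix dominates $\tau uu^\top$ in the PSD order. Thus the posterior reports homophily in a trait that is independent of the network, at a strength much larger than its own uncertainty.

### 4.2 Divergence of the Selected Dimension

**Theorem 2 (Growth of the Active Dimension).** Suppose $r_n\to\infty$, and let $s_n=\log r_n/\log\log r_n$. For some constants $c,C>0$, the posterior concentrates on
$$c\,s_n^{d/(d+1)}\le K^*\le C(\log r_n)^{d+1}\quad\text{under (H)},$$
and on
$$c\,s_n^{d}\le K^*\le C\,s_n^{d}\quad\text{under (E)}.$$
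The lower bounds remain valid for every $\kappa\ge1$ with $\log\kappa\lesssim n\log n$, including fixed $\kappa$.

**Remark 1.** Consider the $(d+1)$-dimensional JLSM with positions $(z_{0i},u_i/n)$ and loadings $(\beta_{0j},n\eta_j)$. Its law is within Kullback–Leibler divergence $O(n^{-2})$ of the law in (1). Theorems 1 and 2 therefore also hold for this correctly specified model. Its natural parameters are bounded, but its loadings are not. Hence the bound on the true loadings assumed by Lv et al. cannot be dropped from either of their main theorems.

### 4.3 Sharpness of the Threshold and a Remedy

**Theorem 3 (Recovery of the Guarantees).** For some constant $C$, the posterior concentrates on $\{K^*\le C,\ H_n(\Theta,\Theta_0)\le C\epsilon_n\}$ in each of the following cases:

(a) $q\lesssim n^{1/2}\log^{3/2}n$.

(b) $q\lesssim n$ is arbitrary, and $\sigma_B^2$ is given a fixed inverse-gamma prior.

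(c) The attributes are discarded, and $H_n$ is taken with $q=0$.

If $q/(n^{1/2}\log^{3/2}n)$ is unbounded, Theorems 1 and 2 apply along a subsequence. With fixed $\sigma_B^2$, the condition in (a) is therefore necessary and sufficient for each of the two guarantees. Part (c) shows that above the threshold the attributes worsen estimation of the network. The remedy in (b) adds one conjugate update to the Gibbs sampler.

## 5 Conclusion

A fully shared JLSM can hide an attribute-only factor from the network only by inflating its loadings. A Gaussian loading prior of fixed variance resists this once $q$ exceeds the order $n^{1/2}\log^{3/2}n$. The factor then enters the fitted network, and the posterior spends a growing number of dimensions on reducing the resulting error. An excess of the joint dimension over the network-only dimension therefore need not count attribute-only factors.

These results are asymptotic and concern the zero spike. We do not claim that they account for the numerical Facebook results. Under (H), we determine $K^*$ only between two powers of $\log r_n$, and the exact exponent remains open.

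---

# Supplementary Material: Theoretical Details and Proofs

## A Preliminaries

Positive constants $c,C$ may change from line to line, and $n$ is taken sufficiently large. We write $\lambda_h(M)$ for the $h$th largest eigenvalue of $M$, $\|\cdot\|_*$ for the nuclear norm, and $\langle\cdot,\cdot\rangle$ for the Frobenius or $L^2$ inner product.

Let $\ell(\Theta)$ be the log-likelihood ratio of $\Theta$ to $\Theta_0$, and let $D_n=\int e^\ell d\Pi$. Put $\Delta=\Theta-\Theta_0$. The diagonal of $\Delta^A$ is defined by the same formula as its other entries. Both $\Delta^A$ and $\Delta^Y$ then have rank at most $K^*+d+2$. Define
$$\rho(\Delta)=\sum_e\min(\Delta_e^2,1).$$
For Bernoulli and Gaussian observations, $H_n^2(\Theta,\Theta')\asymp n^{-2}\rho(\Theta-\Theta')$ whenever $\Theta'$ is uniformly bounded.

For a node set $I$, write $\ell=\ell_I+\ell_{-I}$, where $\ell_I$ collects the pairs with both ends in $I$. Let $\rho_{-I}$ be the part of $\rho$ coming from the remaining observations. Let $P_I$ be the coordinate projection onto $I$, and write $M_I=P_IMP_I$.

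Set $N=n^2\tau^2=r_nn\log n$. We repeatedly use
$$N\asymp(nq)^{2/3},\qquad N\tau\lesssim n,\qquad N\epsilon_n\lesssim n,\qquad N^{3/4}\lesssim n. \tag{3}$$

## B Proof of Kernel Properties (Proposition 1)

**Part (a).** On $\mathcal X^2$ we have $w_0\le W\le1/4$ for some $w_0>0$. The optimality conditions for $S$ are $\langle\Gamma,S'\rangle\ge0$ for all PSD $S'$, and $\langle\Gamma,S\rangle=0$. Hence $\Gamma\succeq0$, and $\Gamma$ vanishes on the range of $S$.

Let $P$ project onto the closure of that range, and let $W_x$ be multiplication by $W(x,\cdot)$. For almost every $x$, the row $S_x=S(x,\cdot)$ lies in the range of $P$ and satisfies $PW_x(1+S_x)=0$. Thus
$$S_x=-(PW_xP)^{-1}PW_x1,$$
with the inverse taken on the range of $P$. On a complex neighborhood of $\mathcal X$, the map $x\mapsto W_x$ is bounded and holomorphic, with $\operatorname{Re}W(x,\cdot)\ge w_0/2$. The displayed formula therefore extends $x\mapsto S_x$ to a bounded holomorphic $L^2(\mu)$-valued function. Its Chebyshev series converges geometrically on $\mathcal X$.

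Let $\mathcal P_m$ be the projection in $L^2(\mu)$ onto polynomials of degree at most $m$ in each coordinate. By the preceding fact and symmetry,
$$\|S-\mathcal P_mS\mathcal P_m\|_{L^2}\le Ce^{-cm}.$$
Since $\mathcal P_m$ has rank at most $(m+1)^{d+1}$, the eigenvalue bound follows.

Expanding in Legendre polynomials and using the lower bound on the density gives $\|F\|_\infty\le C(m+1)^{2d+2}\|F\|_{L^2}$ for polynomial kernels of this degree. By telescoping, $\mathcal P_mS\mathcal P_m$ converges uniformly, so $S$ is continuous. This proves (a).

We record two consequences. By Mercer's theorem, $S=\sum_h\lambda_h\phi_h\otimes\phi_h$ with orthonormal $\phi_h$, and the partial sums $S_m$ are uniformly bounded. Also $\iint\Gamma\,d\mu\,d\mu=\langle\Gamma,T\rangle=\omega>0$. So the continuous function $\psi(x)=\omega^{-1/2}\int\Gamma(x,x')\,d\mu(x')$ satisfies
$$\int\psi\,d\mu=\sqrt\omega,\qquad \Gamma\succeq\psi\otimes\psi, \tag{4}$$
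where the second statement is the Cauchy–Schwarz inequality for the form $\Gamma$.

**Part (b).** We use an elementary bound. Suppose $t_1,\dots,t_m$ lie in a fixed bounded interval and $|t_s-t_{s'}|\ge c|s-s'|/m$. Their Lagrange polynomials have coefficients of size at most $C^m$, so
$$\Big(\sum_{l=0}^{m-1}t_s^lt_{s'}^l\Big)_{s,s'}\succeq c^m\,\mathrm{Id}. \tag{5}$$

Fix $m\ge2$ and let $h=m^d$. In a sub-box of $\mathcal X$ with half the side lengths, take an equally spaced product grid $\mathcal G$ with $h$ values $\alpha_s$ and $m$ values in each $z$-coordinate. This gives $h$ points $z_b$ and $h^2$ grid points in total. All bounds below are uniform over the position of the sub-box.

By (5), the exponential series and Kronecker products,
$$\big(e^{z_b^\top z_{b'}}\big)_{b,b'}\succeq\varepsilon\,\mathrm{Id},\qquad \varepsilon=m^{-Cm}.$$
Since its entries are bounded, $(e^{-z_b^\top z_{b'}})_{b,b'}\succeq-Ch\,\mathrm{Id}$. Let $R=\operatorname{diag}(e^{\alpha_s})$, and let $\Gamma_b$ be the $h\times h$ matrix of $\Gamma$ on the grid points with $z=z_b$. Since $T=(2+e^\vartheta+e^{-\vartheta})\Gamma$, the Schur product theorem gives
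$$T|_{\mathcal G}\succeq\bigoplus_{b=1}^h\big(\varepsilon R\Gamma_bR-Ch\,R^{-1}\Gamma_bR^{-1}\big). \tag{6}$$

Put $M=C'h/\varepsilon$ for a sufficiently large constant $C'$, and put $\delta=c^hw_0/(2hM^h)$, with $c$ from (5). We claim that $\lambda_h(T|_{\mathcal G})\ge\delta$.

This is immediate if every block in (6) has an eigenvalue of at least $\delta$. Otherwise some block $b$ is $\preceq\delta\,\mathrm{Id}$. Conjugating that inequality by $R$ shows that $\tilde\Gamma=\Gamma_b+\delta\,\mathrm{Id}$ satisfies $R^2\tilde\Gamma R^2\preceq M\tilde\Gamma$. Iterate this, and apply (5) with $t_s=e^{2\alpha_s}$ together with the Schur product theorem:
$$hM^h\tilde\Gamma\succeq\sum_{l=0}^{h-1}R^{2l}\tilde\Gamma R^{2l}\succeq c^h\operatorname{diag}(\tilde\Gamma)\succeq c^hw_0\,\mathrm{Id}.$$
The last step uses $\Gamma(x,x)=W(x,x)T(x,x)\ge w_0$. Hence $\Gamma_b\succeq\delta\,\mathrm{Id}$. The corresponding principal submatrix of $T|_{\mathcal G}$ is
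$$2\Gamma_b+e^{\|z_b\|^2}R\Gamma_bR+e^{-\|z_b\|^2}R^{-1}\Gamma_bR^{-1}\succeq\delta\,\mathrm{Id},$$
and the claim follows by interlacing.

The kernel $1+S_{h-2}$ has rank less than $h$, and $S-S_{h-2}$ is PSD. Therefore $\delta\le\sum_{x\in\mathcal G}(S-S_{h-2})(x,x)$. Averaging uniformly over the position of the sub-box gives
$$\delta\le Ch^2\sum_{l\ge h-1}\lambda_l\le Ch^2\sqrt{\lambda_{h-1}},$$
because $\sum_l\sqrt{\lambda_l}<\infty$ by (a). Finally, $\log(1/\delta)\le Chm\log m$. This proves the bound along $h=m^d$, and monotonicity extends it to all $h$.

**Part (c).** Under (E),
$$V=2+\sum_{l\ge0}\frac{e^{2\bar\alpha}+(-1)^le^{-2\bar\alpha}}{l!}(z^\top z')^l$$
is a sum of PSD kernels. Let $\Lambda=\Gamma-\psi\otimes\psi\succeq0$. By (4), $\langle\Lambda,1\rangle=0$. Also $0\le\langle\Lambda,S\rangle\le\langle\Gamma,S\rangle=0$. Since $T=V\Gamma$,
$$0=\langle\Lambda,T\rangle=\langle\Lambda,V\cdot(\psi\otimes\psi)\rangle+\iint V\Lambda^2\,d\mu\,d\mu.$$
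Both terms are nonnegative, so $\Lambda=0$ and $T=V\cdot(\psi\otimes\psi)$.

From $1\le T(x,x)\le C$ we obtain $|\psi|\asymp1$, and hence $\lambda_h(T)\asymp\lambda_h(V)$. As $\lambda_{h+1}(T)\le\lambda_h\le\lambda_h(T)$, it suffices to bound the eigenvalues of $V$.

Truncating the series gives $\lambda_{(m+1)^d+1}(V)\le C^m/m!$. Conversely, in multi-index notation,
$$V\succeq\frac1{(2m)!}\sum_{|j|\le m}z^{2j}z'^{\,2j}.$$
The Gram matrix of these monomials in $L^2(\mu)$ is $\succeq c^m\,\mathrm{Id}$, because the orthonormal Legendre polynomials of degree at most $2m$ on $\mathcal Z$ have coefficients of size at most $C^m$. Hence $\lambda_{\binom{m+d}{d}}(V)\ge c^m/(2m)!$. The two bounds prove (c). ∎

## C Technical Lemmas

**Outline of proofs.** We bound $D_n$ from below and posterior numerators by Fubini's theorem, as in Ghosal et al. (2000). Here the two bounds must have the same leading term, $-\frac34\omega N$. Lemma 3 gives the lower bound. Lemma 6 gives the upper bound by using (4) to convert the loading prior into a linear functional of the natural parameters. That functional is unbounded, so Lemma 5 first removes the few nodes and attributes that carry large errors.

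Define
$$K_n=\min_{m\ge0}\Big\{m+1+r_n\sum_{h>m}\lambda_h^2\Big\},$$
and let $m_n$ attain the minimum. Proposition 1 gives
$$K_n\lesssim\min\{1+r_n,\ \log^{d+1}(2+r_n)\},\qquad K_n\lesssim s_n^d\ \text{ under (E) if }r_n\to\infty. \tag{7}$$

Let $X=[\mathbf 1,Z_0]$, $p_i=u_i\psi(x_i)$ and $W_{ii'}=W(x_i,x_{i'})$. Define the matrices
$$\Delta^\dagger_{ii'}=\tau u_iu_{i'}T(x_i,x_{i'}),\quad \bar\Delta_{ii'}=\tau u_iu_{i'}(1+S_{m_n})(x_i,x_{i'}),\quad G_{ii'}=u_iu_{i'}\Gamma(x_i,x_{i'}).$$
We extend $\Delta^\dagger$ by zero on the attributes. Note that $W_{ii'}\Delta^\dagger_{ii'}=\tau G_{ii'}$, and that $G\succeq pp^\top$ by (4). Since $\langle\Gamma,S-S_{m_n}\rangle=0$, we also have $\|1+S_{m_n}\|_W^2\le\omega+\sum_{h>m_n}\lambda_h^2$.

Let $\xi_e$ be observation $e$ minus its mean given the node variables. Collect these residuals in $\Xi^A$, which is symmetric with zero diagonal, and in $\Xi^Y$. The following bounds hold together on an event $\Omega$ of probability tending to one:
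$$\lambda_{\min}(X^\top X)\ge cn,\qquad \|X^\top u\|+n^{-1/2}\|X^\top G\|_F+|p^\top u-n\sqrt\omega|\le n\epsilon_n, \tag{8}$$
$$\Big|\sum_{i<i'}W_{ii'}(\Delta^\dagger_{ii'})^2-\tfrac12\omega N\Big|\le N\epsilon_n, \tag{9}$$
$$\sum_{i<i'}W_{ii'}\bar\Delta_{ii'}^2\le\tfrac12\omega N+CK_nn\log n,\qquad \|\bar\Delta-\Delta^\dagger\|_F^2\le CK_nn\log n, \tag{10}$$
$$|\langle\Xi^A,\bar\Delta\rangle|\le n,\qquad \|\Xi^A\|_{\rm op}+\|\Xi^Y\|_{\rm op}\le C\sqrt n, \tag{11}$$
$$\lambda_h(\Delta^\dagger)\ge n\tau(\lambda_h-\epsilon_n)\quad\text{for all }h\le n. \tag{12}$$

The operator norm bound is the standard one for independent sub-Gaussian entries (Vershynin, 2018, Section 4.4). The rest of (8)–(11) follows from Chebyshev's inequality for sums and U-statistics with uniformly bounded kernels.

For (12), put $\Phi=(1,\sqrt{\lambda_1}\phi_1,\sqrt{\lambda_2}\phi_2,\dots)$, a bounded map into $\ell^2$. The nonzero eigenvalues of $\Delta^\dagger/(n\tau)$ are those of $n^{-1}\sum_iu_i^2\Phi(x_i)\otimes\Phi(x_i)$. This average is within $O_P(n^{-1/2})$ of its mean in Hilbert–Schmidt norm. The mean has the same nonzero eigenvalues as $T\succeq S$, so Weyl's inequality gives (12).

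**Lemma 1 (Prior on the Dimension).** For some $c_0>0$ and all $K\ge0$, we have $\Pi(K^*\ge K)\le e^{-c_0Kn\log n}$. For $1\le K\le k-2$, the active set equals $\{1,\dots,K\}$ with prior probability at least $e^{-CKn\log n}$. The second bound needs only $\kappa\ge1$ and $\log\kappa\lesssim n\log n$.

*Proof.* First, $\Pi(K^*\ge K)\le\binom kK\mathbb E(1-v_1)^K\le(k/\kappa)^K$.

For the second bound, require $1-v_1\ge1/(2\kappa)$, $1-v_l\ge1/2$ for $2\le l\le K$, and $1-v_{K+1}\le1/k$. This event has probability at least $c2^{-aK}/k$. Given it, the stated active set has probability at least $(2^{-K}/\kappa)^K(1-1/k)^k$. ∎

**Lemma 2 (Uniform Likelihood Bound).** With probability tending to one, for all $I$ and all parameters,
$$\ell_{-I}(\Theta)\le-c\rho_{-I}(\Delta)+C(K^*+1)n\log n.$$
We include this event in $\Omega$.

*Proof.* Condition on the node variables. Consider a Bernoulli observation with fitted mean $y$ and true mean $y_0$. By $\log t\le2(\sqrt t-1)$, its log-likelihood ratio is at most $\xi_eg_e-\mathsf h_e^2$. Here $\mathsf h_e^2\asymp\min(\Delta_e^2,1)$ is the squared Hellinger distance, and
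$$g_e=2\Big\{\sqrt{y/y_0}-\sqrt{(1-y)/(1-y_0)}\Big\}.$$
The function $g_e$ is bounded and increasing in $\Theta_e$, and $g_e^2\le C\mathsf h_e^2$.

Round each $g_e$ down to a multiple $\tilde g_e$ of $n^{-2}$. When $K^*=K$, the vector $\tilde g$ is determined by the signs of $O(n^4)$ quadratic polynomials in $(n+q)(K+1)$ variables. By Warren (1968), $s$ quadratics in $v\le s$ real variables have at most $(Cs/v)^v$ sign patterns. Srebro et al. (2004) used this count for low-rank matrices. There are thus at most $e^{C(K+1)n\log n}$ vectors $\tilde g$.

Hoeffding's inequality and a union bound over $\tilde g$, $I$ and $K$ give
$$\sum\xi_e\tilde g_e\le C\Big\{(K+1)n\log n\sum\tilde g_e^2\Big\}^{1/2},$$
where the sums run over the Bernoulli observations in $\ell_{-I}$. Rounding contributes $O(1)$.

If $M$ consists of the Gaussian columns of $\Delta^Y$, then (11) bounds their log-likelihood ratio by $C\sqrt{(K+1)n}\,\|M\|_F-\|M\|_F^2/2$. Young's inequality, applied to each part, finishes the proof. ∎

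**Lemma 3 (Lower Bound on the Evidence).** On $\Omega$,
$$\log D_n\ge-\tfrac34\omega N-CK_nn\log n.$$

*Proof.* Take $\alpha_0$, $\gamma_0$ and
$$\bar Z=\Big[Z_0,\ \sqrt\tau\,u,\ \big(\sqrt{\tau\lambda_h}\,u_i\phi_h(x_i)\big)_{i\le n,\,h\le m_n}\Big],\qquad \bar B=[B_0,\ \eta/\sqrt\tau,\ 0].$$
By (7), these matrices have $K=d+1+m_n\le k-2$ columns. The entries of $\bar Z$ are bounded, and the natural parameters are $\Theta_0^A+\bar\Delta$ and $\Theta_0^Y$. Taylor expansion with (3), (10) and (11) gives $\ell\ge-\frac14\omega N-CK_nn\log n$ at this point.

Consider the parameters with active set $\{1,\dots,K\}$ for which $\alpha$, $\gamma$ and the first $K$ columns of $Z$ and $B$ are entrywise within $n^{-3}$ of these values. Since $K+\tau^{-1/2}\lesssim n^{1/3}$, the natural parameters change by at most $n^{-2}$ on this box. By (11), $\ell$ changes by $O(1)$.

The box has volume at least $e^{-CKn\log n}$. Restricting the slab variances to $[1,2]$ shows that the prior density on it, given the active set, is at least
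$$\exp\Big\{-\frac{\|\eta\|^2}{2\sigma_B^2\tau}-CKn\Big\}=\exp\{-\tfrac12\omega N-CKn\}.$$
Now apply Lemma 1. ∎

**Lemma 4 (Localization).** Suppose $t_n\ge n\log n$ and $D_n\ge e^{-t_n}$ with probability tending to one. Then the posterior concentrates on $\{K^*n\log n+\rho(\Delta)\le Ct_n\}$.

*Proof.* By Fubini's theorem and Lemma 1, the integral of $e^\ell$ over $\{K^*n\log n>2t_n/c_0\}$ has expectation at most $e^{-2t_n}$. Outside this set, Lemma 2 with $I=\emptyset$ gives $\ell\le-2t_n$ whenever $\rho(\Delta)>Ct_n$. Divide by $D_n$. ∎

The next proof uses the exchangeability argument for leverage scores of Cohen et al. (2015).

**Lemma 5 (Deleting Rows and Columns).** Let $M$ have rank at most $r$, where $r\ge1$. Suppose the average of $\min(M_{ij}^2,1)$ is at most $\varepsilon\in(0,1]$. One can delete a fraction at most $3\sqrt{r\varepsilon}$ of the rows and of the columns so that all remaining entries lie in $[-1,1]$.

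*Proof.* Sample $m=\lfloor\sqrt{2r/\varepsilon}\rfloor$ row indices $i_1,\dots,i_m$ independently and uniformly. Keep a row if it equals $\sum_sa_sM_{i_s\cdot}$ for some $a$ with $\|a\|\le1$. Keep column $j$ if $\sum_sM_{i_sj}^2\le1$. By Cauchy–Schwarz, the kept entries lie in $[-1,1]$.

A deleted column has $\sum_s\min(M_{i_sj}^2,1)\ge1$. So the expected fraction of deleted columns is at most $m\varepsilon$.

Sample one further index $i_0$, and let $H$ project onto the column space of the matrix formed by the $m+1$ sampled rows. Then
$$(1-H_{00})M_{i_0\cdot}=\sum_{s\ge1}H_{0s}M_{i_s\cdot},\qquad \sum_{s\ge1}H_{0s}^2=H_{00}(1-H_{00}).$$
Thus row $i_0$ is kept whenever $H_{00}\le1/2$. Exchangeability gives $\mathbb EH_{00}\le r/(m+1)$, so the expected fraction of deleted rows is at most $2r/(m+1)$. The two expectations sum to at most $2\sqrt{2r\varepsilon}$, and some sample achieves this bound. ∎

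For a node set $I$, let $Q_I$ be the orthogonal projection onto the vectors that are supported on $I$ and orthogonal to the columns of $X$. For an attribute set $J$, let $\eta_J$ be $\eta$ with the entries outside $J$ set to zero. Define
$$L_{I,J}=\zeta\,p^\top Q_IZB^\top\eta_J-\frac\tau2\|Z^\top Q_Ip\|^2,\qquad \zeta=\frac{\sqrt\tau}{\sigma_B\|\eta\|},\qquad L=\max_{I,J}L_{I,J}.$$
Under the prior and given $Z$, the first term of $L_{I,J}$ is a centered normal variable with variance at most $\tau\|Z^\top Q_Ip\|^2$. Hence $e^{L_{I,J}}$ has conditional mean at most one, and
$$\int_{\{K^*=K\}}e^L\,d\Pi\le2^{n+q}\,\Pi(K^*=K). \tag{13}$$

**Lemma 6 (Matching Upper Bound).** Suppose $r_n\to\infty$, and fix any $c_1,C_1>0$. Let $\mathcal F_n=\{K^*n\log n+\rho(\Delta)\le C_1N\}$. For every parameter in $\mathcal F_n$, conditionally on the node variables,
$$\mathbb E_0\big[1_\Omega e^{\ell(\Theta)}\big]\le\exp\Big\{-\tfrac34\omega N+L-c\rho(\Delta-\Delta^\dagger)+c_1K^*n\log n+CK_nn\log n\Big\}.$$

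*Proof.* Write $K=K^*$.

*Step 1: Deletion.* Apply Lemma 5 to $\Delta^A$ and $\Delta^Y$ with $\varepsilon=CN/(nq)$, and intersect the three resulting node sets. We obtain sets $I$ and $J$ such that $|\Delta^A|\le1$ on $I\times I$, including the diagonal, and $|\Delta^Y|\le1$ on $I\times J$. These sets depend only on the parameter and the node variables. Each omits a fraction at most $f=C\sqrt{(K+1)N/(nq)}$. By (3) and $K\lesssim r_n$,
$$f^2\lesssim q^{1/3}n^{-2/3}\to0,\qquad Nf\le C(K+1)n. \tag{14}$$
Both retained blocks have squared Frobenius norm at most $CN$.

*Step 2: The loading prior.* Write $Q=Q_I=P_I-H$, where $H$ projects onto the column space of $P_IX$. By (8) and (14), $\lambda_{\min}(X^\top P_IX)\ge cn$. The entries of $X$, $G$, $p$ and $u$ are bounded, so (8) gives
$$\|G_I-QGQ\|_F\le2\|HG_I\|_F\le Cn^{-1/2}\|X^\top P_IG\|_F\le Cn(\epsilon_n+f).$$
In the same way $\|Hu\|\le C\sqrt n(\epsilon_n+f)$, and hence $|p^\top Qu-n\sqrt\omega|\le Cn(\epsilon_n+f)$.

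Since $QX=0$, we have $Q\Delta^AQ=QZZ^\top Q$. Using $G\succeq pp^\top$, we obtain
$$\sum_{i<i'\in I}W_{ii'}\Delta^\dagger_{ii'}\Delta^A_{ii'}\ge\frac\tau2\langle G_I,\Delta^A_I\rangle-Cn\ge\frac\tau2\|Z^\top Qp\|^2-CN(\epsilon_n+f)-Cn.$$
Similarly, $QZB^\top=Qu\eta^\top+Q\Delta^Y$, so
$$\frac\tau2\|Z^\top Qp\|^2=\zeta(p^\top Qu)\|\eta_J\|^2+\zeta\,p^\top Q\Delta^Y\eta_J-L_{I,J}.$$

By (2), $\zeta n\sqrt\omega\,\|\eta\|^2=\omega N$. By Assumption 2, $\|\eta_J\|^2\ge(1-Cf)\|\eta\|^2$. The first term on the right is therefore at least $\omega N-CN(\epsilon_n+f)$. The second involves only the retained block of $\Delta^Y$. Its absolute value is at most $C\zeta\|p\|\|\eta\|\sqrt N\le CN^{3/4}$. Combining these bounds with (3) and (14) gives
$$\sum_{i<i'\in I}W_{ii'}\Delta^\dagger_{ii'}\Delta^A_{ii'}\ge\omega N-L-C(K+1)n. \tag{15}$$

*Step 3: Curvature.* For a node pair $e$, the log-likelihood ratio is $\xi_e\Delta_e-\mathrm{KL}_e(\Delta_e)$. The divergence $\mathrm{KL}_e$ is uniformly strongly convex on $[-1,1]$. At $\Delta^\dagger_e$, its value is $\frac12W_e(\Delta_e^\dagger)^2+O(\tau^3)$ and its derivative is $W_e\Delta_e^\dagger+O(\tau^2)$. Thus, for $|\Delta_e|\le1$,
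$$\mathrm{KL}_e(\Delta_e)\ge W_e\Delta_e^\dagger\Delta_e-\tfrac12W_e(\Delta_e^\dagger)^2+2c(\Delta_e-\Delta_e^\dagger)^2-C\tau^3.$$
Put $U=\sum_{i<i'\in I}(\Delta^A_{ii'}-\Delta^\dagger_{ii'})^2$. Summing and using (3), (9) and (15), we obtain
$$\ell_I\le\tfrac12\langle\Xi^A,\Delta_I^A\rangle-\tfrac34\omega N+L-2cU+C(K+1)n. \tag{16}$$

*Step 4: Noise.* By (11),
$$\langle\Xi^A,\Delta^A_I\rangle\le n+C\sqrt n\,\big\{\|(\Delta^A-\bar\Delta)_I\|_*+\|\bar\Delta-\bar\Delta_I\|_*\big\}.$$
The first matrix has rank at most $C(K+K_n)$. By (10), its squared Frobenius norm is at most $4U+CK_nn\log n$. For the second, write $\bar\Delta=FF^\top$, where the rows of $F$ have squared norm at most $C\tau$. Then
$$\|\bar\Delta-\bar\Delta_I\|_*\le2\|F\|_F\|F-P_IF\|_F\le C\sqrt{Nf}.$$
Young's inequality, (14) and (16) now give, on $\Omega$,
$$\ell_I\le-\tfrac34\omega N+L-cU+CKn+CK_nn\log n. \tag{17}$$
The right side does not depend on $(A,Y)$.

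*Step 5: The remaining observations.* We have $\mathbb E_0e^{\ell_{-I}}=1$, and Lemma 2 gives a second bound on $\Omega$. Taking a geometric mean of the two, for any $s\in(0,1]$,
$$\mathbb E_0[1_\Omega e^{\ell_{-I}}]\le\exp\{-sc\rho_{-I}(\Delta)+sC(K+1)n\log n\}.$$
Choose a fixed $s$ with $sC\le c_1/2$ and combine this with (17). The lemma follows, because $CKn\le\frac12c_1Kn\log n$ and
$$\rho(\Delta-\Delta^\dagger)\le U+2\rho_{-I}(\Delta)+CNf.\qquad∎$$

## D Proofs of Main Asymptotic Results

### D.1 Proof of Theorem 1 (Spurious Homophily)

By (7) and Lemmas 3 and 4, the posterior concentrates on $\mathcal F_n$ for a sufficiently large $C_1$. Apply Lemma 6 with $c_1=c_0/2$ and integrate using (13) and Lemma 1. On dividing by the bound of Lemma 3, the terms $\frac34\omega N$ cancel. For all $K\ge0$ and $t\ge0$, we obtain
$$\mathbb E_0\Big[1_\Omega\,\Pi\big(\mathcal F_n,\ K^*=K,\ \rho(\Delta-\Delta^\dagger)\ge t\mid A,Y\big)\Big]\le\exp\Big\{-ct-\frac{c_0}2Kn\log n+CK_nn\log n\Big\}.$$
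Summing over $K$ shows that, for a large constant $C_2$, the posterior concentrates on
$$\mathcal F_n\cap\big\{K^*\le C_2K_n,\ \ \rho(\Delta-\Delta^\dagger)\le C_2K_nn\log n\big\}. \tag{18}$$
On this set $H_n(\Theta,\Theta^\dagger)\lesssim\epsilon_n\sqrt{K_n}$, and (7) gives the first assertion.

The squared Hellinger distance for a pair $e$ under $\Theta^\dagger$ and $\Theta_0$ is $\frac14W_e(\Delta_e^\dagger)^2\{1+O(\tau)\}$. By (9),
$$H_n^2(\Theta^\dagger,\Theta_0)=\frac{\omega\tau^2n}{4(n+2q)}\{1+o(1)\}.$$
The triangle inequality gives the second assertion. ∎

### D.2 Proof of Theorem 2 (Growth of the Active Dimension)

The upper bounds follow from (7) and (18).

For the lower bounds, work on $\Omega$. Take a parameter in the set (18), and let $I$ be as in Step 1 of Lemma 6. On $I\times I$, the entries of $\Delta^A-\Delta^\dagger$ are bounded by $2$. Hence, by (14),
$$\|\Delta^A_I-\Delta^\dagger\|_F^2\le8\rho(\Delta-\Delta^\dagger)+4n+CNf\le CK_nn\log n.$$
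Since $\Delta_I^A$ has rank at most $K^*+d+2$, the Eckart–Young theorem and (12) give
$$\lambda_{K^*+d+3}\le C\sqrt{K_n/r_n}+\epsilon_n\le r_n^{-1/3}. \tag{19}$$
Put $h=K^*+d+3$. Proposition 1 gives $h^{1+1/d}\log h\gtrsim\log r_n$ under (H), and $h^{1/d}\log h\gtrsim\log r_n$ under (E). These imply the stated lower bounds.

Finally, suppose only that $\kappa\ge1$ and $\log\kappa\lesssim n\log n$. Lemmas 2, 3 and 6 and inequality (13) still hold. We consider two regions.

On $\{K^*\le K_n\}$, Lemmas 2 and 3 show that the complement of $\mathcal F_n$ has vanishing posterior mass. The calculation in D.1, now with $\Pi(K^*=K)\le1$, does the same for $\{\rho(\Delta-\Delta^\dagger)>C_2K_nn\log n\}$. So (19) holds there outside a set of vanishing posterior mass.

On $\{K^*>K_n\}$, (19) holds automatically, since $\lambda_{K^*+d+3}^2\le\sum_{h>m_n}\lambda_h^2\le K_n/r_n$. ∎

### D.3 Proof of Theorem 3 (Recovery of the Guarantees)

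Lemmas 1, 2 and 4 do not use the prior on $B$, and they remain valid for $q=0$. It therefore suffices to show that $\log D_n\ge-Cn\log n$ with probability tending to one.

In case (a), $r_n=O(1)$, so this is Lemma 3.

In case (b), repeat the construction in Lemma 3 with $m_n$ replaced by $0$ and $\tau$ by $n^{-1/2}$. The log-likelihood ratio at the center of the box has mean $O(n)$ and variance $O(n)$. The event $\sigma_B^2\in[\sqrt n,2\sqrt n]$ has prior probability at least $n^{-C}$. On that event, the prior density of the loadings on the box is at least $e^{-Cq\log n}$. The required bound follows.

In case (c), use the same construction with a box centered at $(\alpha_0,Z_0)$. ∎
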